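# Channels to Infinity Have Infinite Volume Beyond a Critical Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a channel to infinity, neurons merge and their output weights diverge. The loss becomes flatter in some directions and sharper in others. We determine which effect controls the volume. We consider one hidden layer of softplus, sigmoid or tanh neurons with $D=d+1$ input weights each and $m$ outputs. The inputs are bounded and have a density, and the input weights lie in a ball that contains no constant neuron. There is a critical width $r_c(D,m)$, independent of activation, data and target, with the following properties. Below it, every sublevel set of the squared loss has finite volume. From it on, every sublevel set above the loss of the zero predictor has infinite volume, and Langevin dynamics merges at least $r_c$ neurons with probability tending to one. For a scalar output we prove $r_c=\Theta(4^d/\sqrt d)$. When $m/D$ tends to a constant in $(1/2,1)$, the critical width is linear in $D$, and we find its exact leading constant. The lower bounds cover every way in which neurons can merge, with any number of scales.

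| Number of outputs | Critical width $r_c$ |
|---|---|
| $m\ge D$ | $2$ |
| $m=D-1\ge2$ | between $3$ and $7$ |
| $m\sim\tau D$, $\ 1/\sqrt2\le\tau<1$ | $\sim(3+2\sqrt2)(1-\tau)D$ |
| $m\sim\tau D$, $\ 1/2<\tau\le1/\sqrt2$ | $\sim \tau D/(2\tau-1)$ |
| $m\sim\tau D$, $\ 1/(q+1)<\tau<1/q$, $\ q\in\mathbb N$ | $\Theta(D^q)$ |
| $m=1$ | $\Theta(4^d/\sqrt d)$ |

*Table 1: The number of neurons that must merge for a channel to have infinite volume, in the setting of Section 1.2. Asymptotics are for $D\to\infty$ with $\tau$ fixed.*

## 1 Introduction

Martinelli, van Meegen, Şimşek, Gerstner and Brea [1] found that gradient-based training often enters *channels to infinity*. Two neurons approach each other to a distance $\epsilon$, their output weights grow like $\pm1/\epsilon$, and the pair converges to a neuron plus a gated linear unit. The slope along the channel vanishes like $\epsilon^3$, while the largest curvature grows like $\epsilon^{-2}$. The authors relate this coexistence of flatness and sharpness to the debate on flat minima. They leave the characterization of channels with many neurons open.

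Volume is a classical measure of flatness that accounts for all directions at once [2], and it determines where noisy training spends its time. The strongest possible version of the picture in [1] would say that channels hold all but a finite part of an infinite low-loss volume, whatever the target. We show when this version is true. In the setting of Section 1.2, we prove the following.

1. A critical width $r_c(D,m)$ separates finite from infinite volume. From this width on, Langevin dynamics and Gibbs sampling with vanishing weight decay merge at least $r_c$ neurons and have diverging output weights (Section 2).
2. An explicit channel with two scales attains $r_c$ to leading order when $m/D\to\tau\in(1/2,1)$. The main work is the matching lower bound (Section 3).
3. With fewer outputs, far more neurons must merge. For the scalar output analyzed in [1], the number is of order $4^d/\sqrt d$ (Section 4).

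### 1.1 Related Work

*Minima at infinity:* Networks of fixed width generally realize a non-closed set of functions [3], best approximations can fail to exist [4], and gradient flow can diverge [1, 5]. These results do not measure the size of the diverging region.

*Volume and Bayesian networks:* ReLU networks have low-loss sets of infinite volume because of an exact rescaling symmetry [6]. Our channels use no such symmetry. Lee [7] obtains a proper posterior from a flat prior by bounding the input weights and keeping the Gram determinant of the hidden units away from zero. Our threshold says when the second restriction is needed. Singular learning theory studies volumes at bounded parameters as the loss tends to its minimum. Upper bounds on learning coefficients are obtained there by shrinking the redundant neurons at a common scale [8, 9], and Section 4 uses the same construction.

*Counting subrings:* The two-scale channel is a real analogue of Brakenhoff's construction of subrings of $\mathbb Z^r$ [10, 11], where the constant $3-2\sqrt2$ already appears. In the other direction, Kaplan, Marcinek and Takloo-Bighash [12] add one coordinate at a time and obtain the constant $1/2$. We also add one neuron at a time. Our lower bound needs the matching constant, and it must use that the ring has only $D$ generators.

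*Singularities of determinants:* Negative powers of a single multivariate Vandermonde determinant are studied under the name of Gibbs stability [13, 14]. Our exponents are at least one, so all maximal minors have to be treated together. Lemma 3 is in the spirit of the inequalities between colength and log canonical threshold in [15]. Interpolation arguments like that of Lemma 1 have been used for Gaussian fields [16].

### 1.2 Setup

The input $x\in\mathbb R^D$, with $D=d+1\ge 2$, has last coordinate $1$. The target $y\in\mathbb R^m$ satisfies $\mathcal L_0:=\mathbb E\|y\|^2<\infty$. The loss at width $r$ is

$$\mathcal L(\theta)=\mathbb E\Big\|y-\sum_{j=1}^r a_j\,\sigma(w_j\cdot x)\Big\|^2,\qquad \theta=(w,a)\in\Omega^r\times(\mathbb R^m)^r .$$

Here $\Omega\subset\mathbb R^D$ is a closed ball of positive radius. Confining the input weights isolates the mechanism of [1], in which only output weights diverge. Volume means Lebesgue measure in $\theta$. Unless stated otherwise, we assume:

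- $\sigma$ is softplus, sigmoid or tanh.
- $(x_1,\dots,x_d)$ has a density with bounded support.
- No vector in $\Omega$ has its first $d$ coordinates all equal to zero.

For fixed $r$, the results also hold for the empirical loss on $N$ independent samples, almost surely for all sufficiently large $N$ (Appendix A.1).

## 2 A critical width separates finite from infinite volume

Consider two neurons at distance about $\epsilon$. Their relative position occupies a volume of order $\epsilon^D$. The difference of their output weights can range over a volume of order $\epsilon^{-m}$ at bounded loss. Summing over dyadic $\epsilon$ suggests that the pair channel has infinite volume exactly when $m\ge D$.

For $r$ neurons, the distance is replaced by

$$V_r(w)=\sqrt{\det\Phi\Phi^\top},\qquad \Phi=\big(w_j^\alpha\big)_{1\le j\le r,\ |\alpha|\le r-1},$$

where $\alpha$ runs over multi-indices in $D$ variables. We define the **critical width** $r_c(D,m)$ as the least $r$ for which $V_r^{-m}$ is not locally integrable on $\mathbb R^{rD}$. Locally $V_2\asymp\|w_1-w_2\|$, so indeed $r_c=2$ if and only if $m\ge D$.

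Call $w$ *$\rho$-merged* if some $r_c$ of the vectors $w_j$ have pairwise distances below $\rho$.

**Theorem 1.** *In the setting of Section 1.2:*

*(a) If $r<r_c$, every sublevel set $\{\mathcal L\le c\}$ has finite volume.*

*(b) If $r\ge r_c$, the volume of $\{\mathcal L\le c\}$ is infinite whenever $c$ exceeds the infimum of the loss at width $r-r_c$. In particular, it is infinite for all $c>\mathcal L_0$.*

*(c) For all $r$, $c$ and $\rho>0$, the part of $\{\mathcal L\le c\}$ that is not $\rho$-merged has finite volume.*

*Part (b) holds for every $C^\infty$ activation and every bounded input distribution.*

By (b), a teacher that leaves $r_c$ student neurons to spare produces infinite volume at every positive loss level. By (c), channels made of smaller groups have finite total volume, however many groups merge at once.

To translate volume into probability, fix an inverse temperature $\beta\in(0,\infty)$. Let $\pi_\lambda\propto\exp[-\beta(\mathcal L+\lambda\|a\|^2)]$ be the Gibbs distribution with weight decay $\lambda>0$. Let $\theta_t$ be the Langevin dynamics $d\theta=-\nabla\mathcal L\,dt+\sqrt{2/\beta}\,dB$, reflected at the boundary of $\Omega^r$ and started from any density.

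**Corollary 1.** *In the setting of Section 1.2, if $r<r_c$, then $\pi_\lambda$ as $\lambda\to0$ and the law of $\theta_t$ as $t\to\infty$ converge in total variation to the same probability distribution on finite parameters. If $r\ge r_c$, then in both limits and for all $\rho,R>0$,*

$$\mathbb P\big(w\text{ is }\rho\text{-merged and }\max_j\|a_j\|>R\big)\to1 .$$

*In the latter case the mean loss under $\pi_\lambda$ is at most $\mathcal L_0+mr/(2\beta)$. Moreover, with $\pi_\lambda$-probability tending to one, some pair of neurons has $\|w_i-w_j\|<\rho$ and $a_i\cdot a_j<-R$.*

The last property is the vector version of the signature by which channels are identified in [1]. The proofs are in Appendix A.

## 3 Two scales are asymptotically optimal when there are many outputs

Write $r=1+n+n'$ with $1\le n\le D$ and $n'\ge0$. Place $n$ neurons at distance about $\epsilon$ from $w_1$. Place the other $n'$ within about $\epsilon^2$ of the affine span of these:

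$$w_{1+i}=w_1+\epsilon u_i\quad(i\le n),\qquad w_j=w_1+\epsilon\sum_{i}\xi_{ji}u_i+\epsilon^2\eta_j\quad(j>n+1).\tag{1}$$

First differences of these neurons, divided by $\epsilon$, converge to the gated linear units $(u_i\cdot x)\sigma'(w_1\cdot x)$. From each remaining neuron, subtract the corresponding affine combination of the first $n+1$ and divide by $\epsilon^2$. The limit is

$$(\eta_j\cdot x)\,\sigma'(w_1\cdot x)+\tfrac12\Big[\Big(\sum_i\xi_{ji}\,u_i\cdot x\Big)^2-\sum_i\xi_{ji}(u_i\cdot x)^2\Big]\sigma''(w_1\cdot x).$$

The channel therefore ends in gated linear and gated quadratic units.

Its input weights occupy a volume of order $\epsilon^{D(n+2n')-nn'}$. Its output weights occupy a volume of order at least $\epsilon^{-m(n+2n')}$. Flatness wins once $(D-m)(n+2n')\le nn'$. Optimizing over $n$ leads to

$$\kappa(D,r)=\max_{1\le n\le\min(D,\,r-1)}\frac{n(r-1-n)}{2(r-1)-n},$$

where $n$ is an integer.

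Neurons could also merge in nested groups, along curved varieties, or at many different rates. The next theorem shows that no such arrangement improves the leading order.

**Theorem 2.** *Let $r\ge2$. If $D-m\le\kappa(D,r)$, then $r\ge r_c$. If $D-m>\kappa(D,r)+2\sqrt r+1$, then $r<r_c$. Consequently, as $D\to\infty$ with $m/D\to\tau\in(1/2,1)$,*

$$\frac{r_c(D,m)}{D}\longrightarrow\begin{cases}(3+2\sqrt2)(1-\tau),&\tau\ge1/\sqrt2,\\[2pt] \tau/(2\tau-1),&\tau\le1/\sqrt2.\end{cases}$$

In the second regime, the transition occurs when $D$ is asymptotically the harmonic mean of the width and the number of outputs. For a layer with $m=d\ge2$, the choice $n=n'=3$ shows that seven neurons suffice in every dimension. The proof is in Appendix B.

## 4 Few outputs require many merging neurons

For $m\le D/2$ the inequality $D-m\le\kappa(D,r)$ never holds. We then place all neurons in a ball of radius $\epsilon$ and use differences of higher order. Each neuron costs a factor $\epsilon^D$, and a difference of order $q$ returns a factor $\epsilon^{-qm}$. The relevant order is thus about $D/m$. The number of monomials of that order governs both bounds below.

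**Theorem 3.** *Let $1\le m<D$, $q=\lceil D/m\rceil-1$ and $M=\binom{D+q-1}{q}$. Then*

$$\max\Big\{1-\frac{qm}{D},\ \frac1{20400\,m^2}\Big\}\,M\ <\ r_c(D,m)\ \le\ \min_{Q\in\mathbb N,\ Qm>D}\left\lceil\frac{m\binom{D+Q}{D+1}-D}{mQ-D}\right\rceil\ \le\ 8m^2M .$$

*In particular, $r_c(d+1,1)=\Theta(4^d/\sqrt d)$. If $m/D\to\tau$ with $1/(q+1)<\tau<1/q$ for a fixed integer $q\ge1$, then $r_c=\Theta(D^q)$.*

For a scalar output, $r_c$ exceeds the Catalan number $\binom{2d}{d}/(d+1)$. This is $1430$ for $d=8$ and more than $35$ million for $d=16$. The experiments in [1] use at most $16$ hidden neurons in these dimensions. The proof is in Appendix C.

## 5 Discussion

Whether a channel is flat in the sense of volume depends strongly on the shape of the layer. With one output, sharpening outweighs flattening until exponentially many neurons merge. With as many outputs as inputs, a handful of neurons reverses the balance.

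The constructions also apply inside deep networks with smooth activations, a finite dataset and a continuous loss. By Lemma 1(a), $r_c$ spare neurons can range over a set of infinite volume while changing the next layer's preactivations arbitrarily little.

Several questions remain open. We have not determined the leading constant of $r_c$ for $m\le D/2$. When $D/m$ tends to an integer, our bounds can differ by a polynomial factor. The finiteness statements need the assumptions on $\Omega$ and $\sigma$, since constant, opposite or saturated neurons create further degeneracies. Corollary 1 concerns limits at fixed temperature. It gives no rates and makes no claim about deterministic gradient flow.

## Appendix A. A critical width separates finite from infinite volume

### A.1 The Gram determinant does not depend on the activation, up to constants

For a signed measure $\nu=\sum_{j\le r}b_j\delta_{w_j}$ on $\Omega$, put $|\nu|=\|\Phi^\top b\|$. This is the Euclidean norm of its moments of degree below $r$. Put $f_\nu(x)=\sum_jb_j\sigma(w_j\cdot x)$. Constants below do not depend on $w$ or $b$.

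**Lemma 1.** *(a) For smooth $g$, we have $|\nu(g)|\le C\|g\|_{C^{Dr}}|\nu|$, where the norm is taken on a box containing $\Omega$.*

*(b) In the setting of Section 1.2, $\|f_\nu\|_{L^2}\asymp|\nu|$.*

*Proof.* (a) Fix $u\in\mathbb R^D$ and $k\ge0$. The remainder of $\zeta^k$ modulo $\prod_j(\zeta-u\cdot w_j)$ has degree below $r$ and bounded coefficients. Hence $|\nu((u\cdot z)^k)|\le C_{u,k}|\nu|$. Powers of linear forms span all polynomials, so every fixed moment of $\nu$ is $O(|\nu|)$.

Now interpolate $g$ on the product grid whose nodes in each coordinate are the corresponding coordinates of $w_1,\dots,w_r$, with multiplicity. The grid contains every $w_j$, so Newton's formula gives

$$\nu(g)=\sum_{\alpha\in\{0,\dots,r-1\}^D}\nu(N_\alpha)\,g[\alpha].\tag{2}$$

The Newton polynomials $N_\alpha$ have bounded degrees and coefficients. The divided differences $g[\alpha]$ are bounded by $\|g\|_{C^{Dr}}$ and are continuous in the nodes. This proves (a).

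(b) The upper bound is (a) with $g(z)=\sigma(z\cdot x)$. For the lower bound, suppose that $|\nu_n|=1$ and $\|f_{\nu_n}\|_{L^2}\to0$. Along a subsequence, the nodes and coefficients in (2) converge. So $\nu_n$ converges on smooth functions to a finite combination of derivatives of point masses, supported in $\Omega$. The limit is nonzero because $|\nu_n|=1$. Applying it to $\sigma(z\cdot x)$ gives

$$\sum_{j,k}P_{jk}(x)\,\sigma^{(k)}(w_j\cdot x)=0\quad\text{almost surely}.$$

Here the $w_j\in\Omega$ are distinct, each $P_{jk}$ is homogeneous of degree $k$, and some $P_{jk}$ is nonzero for each $j$. By analyticity the identity holds on the whole hyperplane $x_D=1$.

The projection of $\Omega$ to the first $d$ coordinates is compact, convex and avoids $0$. We can therefore choose a line in this hyperplane on which $w_j\cdot x=p_j\zeta+q_j$ with all $p_j>0$. Choosing it generically makes the pairs $(p_j,q_j)$ distinct and keeps the nonzero $P_{jk}$ nonzero.

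Differentiate the identity once in $\zeta$. Since each $P_{j0}$ is constant, only derivatives of $\sigma$ of order at least one remain. These are meromorphic, with poles exactly at the odd multiples of $i\omega$, where $\omega=\pi/2$ for tanh and $\omega=\pi$ otherwise.

Take $j$ with the largest $p_j$, and consider its pole at $\zeta=(in\omega-q_j)/p_j$ for an odd prime $n$. If another neuron $l$ shares this pole, then $q_l/p_l=q_j/p_j$ and $p_l/p_j=n'/n$ with $0<n'<n$. For each $l$ this happens for at most one prime. So infinitely many poles are not shared. At each of them, the nonzero $P_{jk}$ with the largest $k$ must vanish, because it multiplies the pole of highest order. This is a contradiction. ∎

By (a), the functions $f_\nu$ with $|\nu|=1$ are uniformly bounded and uniformly Lipschitz on bounded sets. The uniform law of large numbers therefore gives (b) for the empirical norm, almost surely for all large $N$. We use no other property of the inputs.

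Let $G_{ij}=\mathbb E\,\sigma(w_i\cdot x)\sigma(w_j\cdot x)$. Lemma 1 says that $G\asymp\Phi\Phi^\top$ as quadratic forms, so

$$\det G\asymp V_r^2\quad\text{on }\Omega^r.\tag{3}$$

We also need three properties of $V_r$.

1. A fixed translation or dilation of $\mathbb R^D$ acts invertibly on the columns of $\Phi$. Hence integrability of $V_r^{-m}$ on $\Omega^r$ does not depend on the ball, and is equivalent to local integrability.
2. Hadamard's inequality and Lemma 1(a) give $V_{r+1}\le CV_r$. Hence $V_r^{-m}$ is non-integrable for every $r\ge r_c$.
3. Suppose the classes of coinciding vectors in a configuration are $S_1,\dots,S_k$. Nearby, Lemma 1(a), applied to monomials times bump functions, bounds the moments of each class by $C|\nu|$. Hence $V_r\ge C^{-1}\prod_iV_{|S_i|}(w_{S_i})$ on a neighborhood.

### A.2 Proof of Theorem 1

For distinct $w_j$, the loss is quadratic in $a$, with matrix $G\otimes I_m$ and minimum $\mathcal L^*(w)\in[0,\mathcal L_0]$. The slice of $\{\mathcal L\le c\}$ over $w$ therefore has volume

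$$\text{const}\cdot(c-\mathcal L^*(w))_+^{mr/2}(\det G)^{-m/2}.$$

Together with (3), this proves (a).

The configurations that are not $\rho$-merged form a compact set, and all their classes have size below $r_c$. Property 3 then proves (c).

For (b), choose $\eta>0$ and a set of networks of width $r-r_c$, of positive volume, on which $\sqrt{\mathcal L}\le\sqrt c-\eta$. If $r=r_c$, use the zero function. By Lemma 1(a), the parameters of $r_c$ further neurons whose joint output has norm at most $\eta$ have volume at least $\text{const}\cdot\int V_{r_c}^{-m}=\infty$. The product of the two sets lies in $\{\mathcal L\le c\}$. This argument uses only smoothness of $\sigma$ and boundedness of $x$. ∎

### A.3 Proof of Corollary 1

Let $\pi=e^{-\beta\mathcal L}d\theta$. Gaussian integration and (3) give $\int e^{-\beta\mathcal L}da\asymp V_r^{-m}$. So $\pi$ is finite exactly when $r<r_c$. Let $F$ be the set on which $w$ is not $\rho$-merged or $\max_j\|a_j\|\le R$. As in Theorem 1(c), $\pi(F)<\infty$.

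The normalizing constant of $\pi_\lambda$ increases to the total mass of $\pi$ as $\lambda\to0$. This gives convergence in total variation if the mass is finite, and $\pi_\lambda(F)\to0$ otherwise.

The Langevin dynamics does not explode, because $a\cdot\nabla_a\mathcal L\ge-\mathcal L_0/2$. Its semigroup is self-adjoint on $L^2(\pi)$, with Dirichlet form $\beta^{-1}\int\|\nabla u\|^2d\pi$ on a connected domain. By the spectral theorem, it converges strongly to the projection onto the constants in $L^2(\pi)$. This projection is zero if $\pi$ is infinite. Since $1_F\in L^2(\pi)$, both claims follow for initial densities in $L^1(\pi)\cap L^2(\pi)$. They extend to all densities by $L^1$ contractivity.

Under $\pi_\lambda$, the output weights are Gaussian given $w$. The conditional mean of $\mathcal L+\lambda\|a\|^2$ equals its minimum plus $mr/(2\beta)$, which gives the bound on the mean loss.

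Finally, let $a_i$ be the largest output weight. Let $0\le g\le1$ be a translate of a fixed bump function, with $g(w_i)=1$ and support in the open $\rho$-ball around $w_i$. On $\{\mathcal L\le c\}$, Lemma 1 gives $\|\sum_jg(w_j)a_j\|\le C_{c,\rho}$. If $\|a_i\|\ge2C_{c,\rho}$, taking the inner product with $a_i$ yields a neuron $j$ in that ball with $a_i\cdot a_j\le-\|a_i\|^2/(2r)$. Now $\|a_i\|\to\infty$ in probability, and $\pi_\lambda(\mathcal L>c)=O(1/c)$ uniformly in $\lambda$. ∎

## Appendix B. Two scales are asymptotically optimal when there are many outputs

### B.1 The construction

Let $W_\epsilon$ be the set of configurations (1) in which $w_1$ lies in a fixed ball, $(u_i)$ lies in a small fixed neighborhood of an orthonormal frame, and $\|\xi_j\|,\|\eta_j\|\le1$. Its volume is of order $\epsilon^{nD+n'(2D-n)}$.

By Taylor's formula, the row operations described in Section 3 make $n$ rows of $\Phi$ of size $O(\epsilon)$ and $n'$ rows of size $O(\epsilon^2)$. Thus $V_r=O(\epsilon^{n+2n'})$, and

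$$\int_{W_\epsilon}V_r^{-m}\gtrsim\epsilon^{(D-m)(n+2n')-nn'}.$$

If $D-m\le\kappa(D,r)$, the exponent is nonpositive for the maximizing $n$. The volume of $W_\epsilon$ tends to zero, so $V_r^{-m}$ is not integrable.

### B.2 All ways of merging reduce to one inequality

Let $J$ be the ideal generated by the maximal minors of $\Phi$. By the Cauchy–Binet formula, $V_r^2$ is the sum of their squares.

Hironaka's theorem [17] provides a smooth real variety $Y$ and a proper birational map $Y\to\mathbb A^{rD}$ with the following property. In suitable local coordinates, the pullback of $J$ is generated by a monomial, and the Jacobian is a monomial times a unit. For a prime divisor $E\subset Y$, let $s$ be the order of $J$ along $E$, and let $A-1$ be the order of the Jacobian. Changing variables shows:

$$V_r^{-m}\text{ is locally integrable if }A>ms\text{ for every }E\text{ with }s>0.\tag{4}$$

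Fix $E$. Let $O$ be its local ring. This is a discrete valuation ring, with uniformizer $t$, valuation $\operatorname{ord}$ and fraction field $K$. We write $\operatorname{len}$ for the length of an $O$-module. The $w_j$ are now distinct elements of $O^D$.

*The meaning of $A$.* Let $\mathcal D$ be the module of $\mathbb R$-derivations $\delta$ of $O$ with $\delta t\in tO$. They satisfy $\operatorname{ord}\delta g\ge\operatorname{ord}g$. In local coordinates that start with $t$, a basis is $t\partial_1,\partial_2,\dots,\partial_{rD}$. Hence $\delta\mapsto(\delta w_1,\dots,\delta w_r)$ embeds $\mathcal D$ in $O^{rD}$, with cokernel of length $A$.

*The meaning of $s$.* Define the subrings

$$\Lambda_j=\{(p(w_1),\dots,p(w_j)):p\in O[z_1,\dots,z_D]\}\subset O^j.$$

They are free of rank $j$. The algebra $\Lambda_r/t\Lambda_r$ has dimension $r$, so it is spanned by monomials of degree below $r$. By Nakayama's lemma, the columns of $\Phi$ span $\Lambda_r$. Therefore $s=\operatorname{len}(O^r/\Lambda_r)$.

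Let $\mathbf 1_j$ be the $j$-th unit vector. Write the kernel of the projection $\Lambda_j\to\Lambda_{j-1}$ as $t^{e_j}O\mathbf 1_j$. Then $s=\sum_je_j$, for every ordering of the neurons.

**Lemma 2.** $A\ge\big(D-\kappa(D,r)-2\sqrt r-1\big)s$.

### B.3 Proof of Lemma 2

The proof assigns integer levels to the neurons. At each level, a neuron plays at most one of the two roles in (1), so that each level obeys the bound defining $\kappa$.

**Step 1: Add one neuron at a time.** Derivations act coordinatewise on $O^j$. Put $\mathcal D_j=\{\delta\in\mathcal D:\delta\Lambda_j\subset\Lambda_j\}$. These submodules decrease from $\mathcal D_0=\mathcal D$. The image of $\mathcal D_r$ in $O^{rD}$ lies in $\Lambda_r^{\oplus D}$, which has colength $Ds$. With $\mathcal G_j=\mathcal D_{j-1}/\mathcal D_j$, we obtain

$$A\ge Ds-\sum_j\operatorname{len}\mathcal G_j.\tag{5}$$

For $\delta\in\mathcal D_{j-1}$ and $u\in\Lambda_j$, there is a unique $\varphi_\delta(u)\in O/t^{e_j}$ with $\delta u\in\Lambda_j+\varphi_\delta(u)\mathbf 1_j$. It is $O$-linear in $\delta$ and in $u$, and it vanishes on $t^{e_j}\mathbf 1_j$. So $\mathcal G_j$ embeds in $\operatorname{Hom}(\Lambda_{j-1},O/t^{e_j})$, and

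$$\operatorname{len}\mathcal G_j\le(j-1)e_j.\tag{6}$$

This proves the lemma for $r\le3$, so assume $r\ge4$.

By the Leibniz rule, $\varphi_\delta$ vanishes as soon as it vanishes on the $D$ coordinate functions. So $\mathcal G_j$ also embeds in $(O/t^{e_j})^D$. Every subquotient of $\mathcal G_j$ therefore needs at most $D$ generators.

**Step 2: Fix the square of an ideal.** Fix $1\le k\le r$, to be chosen in Step 6. For $j\ge k$, let $I_j\subset\Lambda_j$ be the ideal of vectors whose first $k$ entries vanish. Let $I_j^2$ be the span of the products of two of its elements.

Now let $j>k$. The projection $I_j\to I_{j-1}$ is onto, with kernel $t^{e_j}O\mathbf 1_j$. The projection $I_j^2\to I_{j-1}^2$ is also onto. Its kernel is $t^{e_j+\ell_j}O\mathbf 1_j$ for some $0\le\ell_j\le e_j$. Let $H_j\subset I_{j-1}$ be the projection of $\{u\in I_j:u_j=0\}$, and put

$$\Delta_j=\operatorname{len}(I_{j-1}^2/H_j^2).$$

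For $\delta\in\mathcal D_{j-1}$, lift $\varphi_\delta$ on the free module $I_j$ to a linear map $\varphi:I_j\to O$. Then $\delta u=\dot u+\varphi(u)\mathbf 1_j$ with $\dot u\in I_j$. For $u,v\in I_j$ it follows that

$$\delta(uv)\equiv\big(\varphi(u)v_j+\varphi(v)u_j\big)\mathbf 1_j\pmod{I_j^2}.\tag{7}$$

So $\delta$ induces a linear map $I_j^2\to O/t^{e_j+\ell_j}$. This map vanishes on $t^{e_j+\ell_j}\mathbf 1_j$, and on $uv$ whenever $u_j=v_j=0$. It therefore factors through $I_{j-1}^2/H_j^2$. Hence the module

$$\mathcal D'=\{\delta\in\mathcal D_{j-1}:\delta I_j^2\subset I_j^2\},$$

which contains $\mathcal D_j$, satisfies $\operatorname{len}(\mathcal D_{j-1}/\mathcal D')\le\Delta_j$.

**Step 3: A bound on all values of $\varphi$.** Let $\delta\in\mathcal D'$, and suppose $\varphi\ne0$. Let $o_1$ and $o_2$ be the minima of $\operatorname{ord}\varphi(u)$ and $\operatorname{ord}u_j$ over $u\in I_j$. The identity $\varphi(u)=\delta(u_j)-\dot u_j$ gives $o_1\ge o_2$.

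A module is not the union of two proper submodules, so some $u$ attains both minima. Equation (7) with $v=u$ gives $o_1+o_2\ge e_j+\ell_j$. Thus $2o_1\ge e_j+\ell_j$, and

$$t^{\lfloor(e_j-\ell_j)/2\rfloor}\varphi_\delta(u)=0\quad\text{for all }u\in I_j.\tag{8}$$

This also holds when $\varphi=0$.

**Step 4: A bound at each level.** For integers $\mu\ge0$, put $P_\mu=I_j^2+t^\mu I_j$. Define $f(\mu)$ by

$$P_\mu\cap K\mathbf 1_j=t^{e_j+f(\mu)}O\mathbf 1_j.$$

Then $f(0)=0$, and $f(\mu)=\ell_j$ for large $\mu$. The increments of $f$ are $0$ or $1$, since $tP_{\mu-1}\subset P_\mu\subset P_{\mu-1}$.

Let $X_j=\{\mu\ge1:f(\mu)>f(\mu-1)\}$. Let $Y_j$ consist of the $\lfloor(e_j-\ell_j)/2\rfloor$ smallest positive integers outside $X_j$. Then $|X_j|+2|Y_j|\le e_j$. Counting over $j>k$, put $n_\mu=\#\{j:\mu\in X_j\}$ and $n'_\mu=\#\{j:\mu\in Y_j\}$. We have

$$n_\mu+n'_\mu\le r-1,\qquad\sum_\mu(n_\mu+2n'_\mu)\le s.\tag{9}$$

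Choose a basis $u^{(i)}$ of $I_{j-1}$ such that the vectors $t^{\mu_i}u^{(i)}$ form a basis of $I_{j-1}^2$. Then $\sum_i\min(\mu_i,\mu)$ is the length of $I_{j-1}/(I_{j-1}^2+t^\mu I_{j-1})$. Passing from $j-1$ to $j$ increases this length by $f(\mu)=|X_j\cap[1,\mu]|$. By induction from $I_k=0$, and by taking differences in $\mu$,

$$\#\{i:\mu_i\ge\mu\}=\#\{k<j'<j:\mu\in X_{j'}\}\le n_\mu.\tag{10}$$

Let $u\in I_j$ lift $u^{(i)}$. Then $t^{\mu_i}u=v+g\mathbf 1_j$ with $v\in I_j^2$, and so $g\mathbf 1_j\in P_{\mu_i}$. Apply $\delta\in\mathcal D'$ to this equation. The right side stays in $P_{\mu_i}$. The left side becomes $t^{\mu_i}\varphi(u)\mathbf 1_j$ modulo $t^{\mu_i}I_j$. Hence $\operatorname{ord}\varphi(u)\ge e_j+f(\mu_i)-\mu_i$. Together with (8), this shows that $\varphi_\delta(u^{(i)})$ is killed by $t^{g_i}$, where

$$g_i=\min\big(\mu_i-f(\mu_i),\,|Y_j|\big)=|Y_j\cap[1,\mu_i]|.$$

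**Step 5: Sum over levels.** Restrict $\varphi_\delta$ to $I_{j-1}$. On $\mathcal D'/\mathcal D_j$, the kernel of this restriction embeds in $\operatorname{Hom}(\Lambda_k,O/t^{e_j})$, so its length is at most $ke_j$.

The image embeds in $\bigoplus_iO/t^{g_i}$ and needs at most $D$ generators. Its length is therefore at most $\sum_{p\ge1}\min(D,\#\{i:g_i\ge p\})$. The inequality $g_i\ge p$ holds exactly when $Y_j$ has a $p$-th element and $\mu_i$ is at least that element. By (10) and Step 2,

$$\operatorname{len}\mathcal G_j\le\Delta_j+ke_j+\sum_{\mu\in Y_j}\min(D,n_\mu).$$

For $j\le k$ we use (6). The first inequality in (9) and the definition of $\kappa$ give $\min(D,n_\mu)\,n'_\mu\le\kappa(D,r)\,(n_\mu+2n'_\mu)$. Summing over $j$ and using the second inequality in (9), we find

$$\sum_j\operatorname{len}\mathcal G_j\le\kappa(D,r)\,s+ks+\sum_{j>k}\Delta_j.\tag{11}$$

**Step 6: Choose the ordering at random.** For disjoint sets $B,U$ of neurons, let $I(B,U)\subset O^U$ consist of the values on $U$ of the polynomials in $O[z]$ that vanish on $B$. Put $F(B,U)=\operatorname{len}(O^U/I(B,U)^2)$.

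List $B$ first and $U$ next. Then $I(B,U)$ has a triangular basis with diagonal entries $t^{e_i}$, $i\in U$. The squares of these vectors are again triangular, so $0\le F\le2s$.

With $B=\{1,\dots,k\}$ and $U=\{k+1,\dots,j-1\}$, we have

$$\Delta_j=F(B\cup\{j\},U)-F(B,U).$$

Order the neurons uniformly at random. Let $\bar F(k,p)$ be the mean of $F$ over disjoint pairs of sizes $k$ and $p$. Then $\mathbb E\Delta_j=\bar F(k+1,p)-\bar F(k,p)$, where $p=j-k-1$. For each of the fewer than $r$ values of $p$, the sum of these differences over consecutive $k$ telescopes to at most $2s$.

Choose $k$ uniformly from $\{1,\dots,k_0\}$, where $k_0=\lceil2\sqrt r\rceil\le r$. Then

$$\mathbb E\Big[ks+\sum_{j>k}\Delta_j\Big]\le\frac{k_0+1}2\,s+\frac{2rs}{k_0}\le(2\sqrt r+1)s.$$

Some ordering and some $k$ satisfy this bound. Equations (5) and (11) complete the proof. ∎

### B.4 Proof of Theorem 2

The first claim was proved in B.1. The second follows from Lemma 2, criterion (4) and Property 2 of A.1.

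On $[0,R]$, the function $n(R-n)/(2R-n)$ increases up to $n=(2-\sqrt2)R$, where it equals $(3-2\sqrt2)R$, and then decreases. If $r/D\to\varrho\in(0,\infty)$, it follows that

$$\frac{\kappa(D,r)}D\to\begin{cases}(3-2\sqrt2)\varrho,&\varrho\le1+1/\sqrt2,\\ (\varrho-1)/(2\varrho-1),&\varrho\ge1+1/\sqrt2.\end{cases}$$

This limit is continuous in $\varrho$ and increases strictly from $0$ to $1/2$. Since $2\sqrt r+1=o(D)$, the ratio $r_c/D$ converges to the value of $\varrho$ at which the limit equals $1-\tau$. Solving for $\varrho$ gives the stated formula. ∎

## Appendix C. Few outputs require many merging neurons

### C.1 The construction

Place all neurons within $\epsilon$ of $w_1$. These configurations have volume of order $\epsilon^{D(r-1)}$. In monomials centered at $w_1$, every maximal minor of $\Phi$ is $O(\epsilon^S)$, where $S$ is the least total degree of $r$ distinct monomials. For every integer $Q\ge1$,

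$$S\ge Qr-\sum_\alpha(Q-|\alpha|)_+=Qr-\binom{D+Q}{D+1}.$$

As in B.1, $V_r^{-m}$ is not integrable if $r\ge2$ and $mS\ge D(r-1)$. This gives the first upper bound of Theorem 3. The ceiling there is at least $2$, because $m<D$ forces $Q\ge2$.

For the second upper bound, take $Q=q+2$. Since $q\le D-1$ and $q+1\ge D/m$,

$$\binom{D+q+2}{D+1}=\frac{(D+q+2)(D+q+1)(D+q)}{(D+1)\,D\,(q+1)}\,M\le8mM.$$

### C.2 A neuron that merges cheaply needs many predecessors

We use the notation of B.2. Let

$$\mathcal V_j=\{\delta\in\mathcal D:\delta w_1=\dots=\delta w_{j-1}=0\},\qquad A_j=\operatorname{len}(O^D/\mathcal V_jw_j).$$

Filtering $O^{rD}$ by neurons gives $A=\sum_jA_j$.

Fix $j$. Choose a basis $v_1,\dots,v_D$ of $O^D$ and derivations $\delta_1,\dots,\delta_D\in\mathcal V_j$ such that the vectors $\delta_iw_j=t^{h_i}v_i$ form a basis of $\mathcal V_jw_j$. Then $h_i\ge0$ and $A_j=\sum_ih_i$.

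**Lemma 3.** *For every $q$, at most $j-1$ multi-indices of degree $q$ satisfy $h\cdot\alpha<e_j$.*

*Proof.* Let $O_0\subset O$ consist of the elements killed by $\mathcal V_j$. It is the intersection of $O$ with a subfield of $K$, hence a field or a discrete valuation ring. It contains the coordinates of $w_1,\dots,w_{j-1}$. Let $\mathfrak a\subset O[z]$ be the ideal of these points. Since $O$ is torsion-free, and hence flat, over $O_0$, the ideal $\mathfrak a$ is spanned over $O$ by $\mathfrak a\cap O_0[z]$.

Put $\delta^\alpha=\delta_1^{\alpha_1}\cdots\delta_D^{\alpha_D}$. For $p\in O_0[z]$, the chain rule gives

$$\delta^\alpha\big(p(w_j)\big)=t^{h\cdot\alpha}(\partial_v^\alpha p)(w_j)+\sum_{|\gamma|<|\alpha|}c_{\alpha\gamma}(\partial_v^\gamma p)(w_j).$$

Here $\partial_v$ denotes differentiation in $z$ along the $v_i$, and the $c_{\alpha\gamma}\in O$ do not depend on $p$. The right side defines an $O$-linear map $T_\alpha:O[z]\to O/t^{e_j}$.

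Every $p\in\mathfrak a$ has $\operatorname{ord}p(w_j)\ge e_j$, and derivations in $\mathcal D$ do not lower the order. So $T_\alpha$ kills $\mathfrak a\cap O_0[z]$, and hence all of $\mathfrak a$. The span of the $T_\alpha$ with $|\alpha|=q$ is thus a submodule of $\operatorname{Hom}(\Lambda_{j-1},O/t^{e_j})$. It needs at most $j-1$ generators.

Evaluate these maps on the monomials of degree $q$ in the coordinates of $z-w_j$ with respect to $v$. The resulting matrix is diagonal, with entries $\alpha!\,t^{h\cdot\alpha}$. So the span has a quotient that needs one generator for each $\alpha$ with $h\cdot\alpha<e_j$. ∎

### C.3 Proof of the lower bound in Theorem 3

Take $r=r_c$. By (4), some divisor has $s>0$ and $A\le ms$. Hence some $j$ has $e_j>0$ and $A_j\le me_j$. Let $\alpha$ be uniform among the $M$ multi-indices of degree $q=\lceil D/m\rceil-1$. Then

$$\mathbb E\,h\cdot\alpha=\frac qDA_j\le\frac{qm}De_j<e_j.$$

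Lemma 3 gives $r_c>M\,\mathbb P(h\cdot\alpha<e_j)$. By Markov's inequality, this probability is at least $1-qm/D$.

For the other bound we use the standard fourth-moment method. Put $b_i=h_i-A_j/D$, $Z=b\cdot\alpha$ and $p_k=\sum_ib_i^k$. Then $p_1=0$, $\mathbb EZ=0$, and $Z\le0$ implies $h\cdot\alpha<e_j$. If $b=0$, the probability is one, so assume $b\ne0$.

The moments of a uniform multi-index satisfy

$$\mathbb E\,\alpha_1(\alpha_1-1)=2\,\mathbb E\,\alpha_1\alpha_2=\frac{2q(q-1)}{D(D+1)}.$$

Therefore

$$\mathbb EZ^2=p_2\,(\mathbb E\alpha_1^2-\mathbb E\alpha_1\alpha_2)\ge p_2\,\frac qD\ge \frac{p_2}{2m}.$$

Since $q\le D-1$, we have $\mathbb P(\alpha_1\ge k)\le(q/(q+D-1))^k\le2^{-k}$. Comparison with a geometric variable gives $\mathbb E\alpha_1^4\le75$. By Hölder's inequality, every mixed fourth moment is also at most $75$.

Expand $\mathbb EZ^4$ according to which indices coincide. The types $(4)$, $(3,1)$, $(2,2)$, $(2,1,1)$ and $(1,1,1,1)$ occur $1,4,3,6$ and $1$ times. The corresponding sums of products of the $b_i$ over distinct indices are

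$$p_4,\qquad-p_4,\qquad p_2^2-p_4,\qquad2p_4-p_2^2,\qquad3p_2^2-6p_4.$$

As $0\le p_4\le p_2^2$, we get $\mathbb EZ^4\le17\cdot75\,p_2^2$.

Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}$. The Cauchy–Schwarz inequality gives $\tfrac12\mathbb E|Z|=\mathbb EZ_-\le(\mathbb EZ^2\cdot\mathbb P(Z<0))^{1/2}$. Combining them,

$$\mathbb P(Z<0)\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}\ge\frac1{20400\,m^2}.$$

This proves the lower bound.

For $m=1$ we have $q=d$ and $M=\binom{2d}d=\Theta(4^d/\sqrt d)$. If $m/D\to\tau\in(1/(q+1),1/q)$, then $M\sim D^q/q!$. The Markov bound and the choice $Q=q+1$ then give

$$1-q\tau\ \le\ \liminf\frac{q!\,r_c}{D^q}\ \le\ \limsup\frac{q!\,r_c}{D^q}\ \le\ \frac{\tau}{(q+1)\tau-1}.\qquad∎$$
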